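# Metropolis Sampling of the Reflected Brownian Motion Needs $d^3$ Steps, and Retrying Rejected Steps Attains the Optimal $d^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained diffusion models noise their data with a reflected Brownian motion. Fishman et al. (2023b) simulate this process with a Metropolis chain, which stays in place when a Gaussian proposal leaves the domain. Their convergence proof uses an auxiliary Rejection chain, which proposes again instead. In this paper, we show that the costs of the two chains differ by a factor of the dimension $d$. On the hypercube, the Metropolis chain has total variation error tending to one whenever it takes $o(d^3)$ steps. We match this with an upper bound on all convex bodies, at a uniformly random time. The Rejection chain needs only $\tilde O(d^2)$ membership queries on every convex body, from a fixed interior point and at any prescribed time. Finally, we prove that every algorithm needs $\Omega(d^2/\log d)$ queries, so the Rejection chain has optimal dependence on the dimension up to logarithms.

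## 1 Introduction

Many applications of diffusion models involve data that must satisfy hard constraints. These can be respected by taking the reflected Brownian motion (RBM) as the noising process (Fishman et al., 2023a; Lou and Ermon, 2023). On most domains its transition law is not explicit, so it has to be simulated throughout training.

Fishman et al. (2023b) showed that a membership test for the domain is enough for this purpose. They prove that their *Metropolis approximation* converges weakly to the RBM on smooth convex domains as the step size vanishes. The proof first treats a *Rejection approximation* and then transfers the conclusion. Their theorems are qualitative and do not distinguish the two schemes. Their timing experiments suggest a cost that is linear in $d$.

Here, we determine how many membership tests are needed for accuracy in total variation. The answer separates the two schemes, as summarised in Table 1. The Metropolis approximation needs order $d^3$ steps, already on the hypercube. The Rejection approximation, introduced only as a proof device, saves a factor $d$. No algorithm improves on it by more than logarithmic factors. Our upper bounds require neither a smooth boundary nor a warm start.

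**Table 1.** Membership queries for simulating the RBM over one unit of time to constant total variation error, in the worst case over convex bodies containing the unit ball about the starting point.

| Scheme | Necessary | Sufficient |
|---|---|---|
| Metropolis | $\Omega(d^3)$ (Theorem 1) | $\tilde O(d^3)$ at a uniform time (Theorem 3) |
| Rejection | $\Omega(d^2/\log d)$, as for every algorithm (Theorem 4) | $\tilde O(d^2)$ (Theorem 2) |

## 2 Background

**Constrained domains.** Throughout, $\mathcal M\subset\mathbb R^d$ is a compact convex set with non-empty interior. A membership query asks whether a given point lies in $\mathcal M$. We write $\varphi_s$ for the density of $\mathrm N(0,s\,\mathrm{Id})$ and set $a_s=\varphi_s*\mathbf 1_{\mathcal M}$. For a step size $\gamma>0$, the acceptance probability is $a=a_\gamma$. The total variation distance between the laws of $U$ and $V$ is $\mathrm{TV}(U,V)\in[0,1]$.

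**Reflected SDE.** Given a Brownian motion $\mathbf B$, the RBM from $x\in\mathcal M$ is the unique solution of
$$\bar{\mathbf B}_t=x+\mathbf B_t-\int_0^t\mathbf n_s\,\mathrm d|\mathbf k|_s\in\mathcal M,$$
where $|\mathbf k|$ increases only on the boundary and $\mathbf n_s$ is an outer unit normal at $\bar{\mathbf B}_s$ (Tanaka, 1979). We denote its semigroup by $(P_t)$. By convexity,
$$\langle z-\bar{\mathbf B}_s,\mathbf n_s\rangle\le0\qquad\text{for all }z\in\mathcal M.\tag{1}$$

**Two discretisations.** For $y\in\mathbb R^d$, let $Q(y,\cdot)$ be $\mathrm N(y,\gamma\,\mathrm{Id})$ conditioned on $\mathcal M$.

**Definition** (Fishman et al., 2023b). The *Rejection approximation* $(\hat X_k)$ is the Markov chain with kernel $Q$, simulated by proposing until a proposal falls in $\mathcal M$. The *Metropolis approximation* $(X_k)$ has kernel $a(y)Q(y,\cdot)+(1-a(y))\delta_y$.

Let $G_j$ be the number of failed proposals at $\hat X_j$. Given $\hat X$, these are independent, with $\mathbb P(G_j\ge i\mid\hat X)=(1-a(\hat X_j))^i$. The two chains are then related by
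$$X_n=\hat X_{\tau_n},\qquad\tau_n=\min\Big\{j:\sum_{i=0}^j(G_i+1)>n\Big\}.\tag{2}$$
Thus $\tau_n$ is the number of accepted moves among the first $n$ Metropolis steps.

## 3 The cost of simulating the reflected Brownian motion

In Section 3.1 we give the lower bound for the Metropolis sampler. In Section 3.2 we give upper bounds for both samplers, and in Section 3.3 we treat arbitrary algorithms. Full proofs are in the supplement.

### 3.1 Limitations of the Metropolis sampler

**Theorem 1.** *Let $\mathcal M=[-1,b]^d$, where $b$ is a positive integer. Let $b,n,\gamma,s$ depend on $d$, and suppose that $n\gamma\to t\in(0,\infty)$ and $n=o(d^3)$ as $d\to\infty$.*

*(a) If both processes start at $0$ and $s\ge n\gamma-O(d^{-1/2})$, then $\mathrm{TV}(X_n,\bar{\mathbf B}_s)\to1$. In particular, this holds on $[-1,1]^d$ with $s=n\gamma$.*

*(b) If $b=d$, then for every choice of $s\ge0$, the maximum of $\mathrm{TV}(X_n,\bar{\mathbf B}_s)$ over the two starting points $0$ and $(d/2,\dots,d/2)$ tends to $1$.*

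A fraction of order at least $\min(1,d\sqrt\gamma)$ of the proposals is rejected, and each rejection stops the clock of every coordinate. The delay is common to all coordinates, so averaging over them reveals it once it exceeds $d^{-1/2}$. This happens when $\gamma\gg d^{-3}$. Part (b) shows that relabelling time cannot remove the error unless the new label depends on the data point.

### 3.2 Relating both samplers to the reflected Brownian motion

Assume that all processes start at a point $x$ with $\mathrm B(x,\delta)\subset\mathcal M$. For $n\ge1$, set
$$t=n\gamma,\qquad L=\log(8n),\qquad\eta=dL\sqrt\gamma/\delta.$$
In the next two theorems $C$ is a universal constant.

**Theorem 2.** *If $\eta\le1/170$, then $n$ steps of the Rejection approximation use at most $2n$ membership queries in expectation, and*
$$\mathrm{TV}(\hat X_n,\bar{\mathbf B}_t)\le CL\sqrt\eta.$$
*Moreover, there is a coupling with $\mathbb P(\max_{k\le n}|\hat X_k-\bar{\mathbf B}_{k\gamma}|\ge r)\le C\eta t/r^2$ for all $r>0$.*

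**Theorem 3.** *If $\eta\le1/170$, then*
$$\frac1n\sum_{k=1}^n\mathrm{TV}(X_k,\bar{\mathbf B}_{k\gamma})\le CL\big(\sqrt\eta+\sqrt d\,\eta\big).$$

For $t\ge\delta^2$ and constant accuracy, the two schemes therefore need $\tilde O(d^2t/\delta^2)$ and $\tilde O(d^3t/\delta^2)$ queries respectively. The average in Theorem 3 is the error in the joint law of a uniform time and the noised sample, which is the law used in the score matching loss. By Theorem 1(a) and dominated convergence, this average tends to one on the hypercube when $n=o(d^3)$. Hence the exponent $3$ is exact.

The proofs rest on two propositions. Let $m(y)$ and $\Sigma(y)$ be the mean and covariance of $Q(y,\cdot)$, and define
$$v=d-\operatorname{tr}\Sigma/\gamma,\qquad w=1-a-\gamma\Delta a.$$
The first proposition shows that the squared error grows only through the variance lost by conditioning.

**Proposition 1.** *From any common starting point in $\mathcal M$, one can construct $\hat X_k$ as a function of $(\mathbf B_s)_{s\le k\gamma}$ so that*
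$$|\hat X_k-\bar{\mathbf B}_{k\gamma}|^2-3\gamma\sum_{j<k}v(\hat X_j)$$
*is a supermartingale.*

The second controls both this loss and the number of rejections, since $v\le2w/a$ and $1/a-1\le w/a$ on $\mathcal M$ (Lemma 1 below).

**Proposition 2.** *If $\eta\le1/170$, then $\mathbb E[(w/a)(\hat X_k)]\le170\eta$ for all $0\le k\le n$.*

To pass to total variation, we restart the coupling on blocks of geometrically decreasing length and use the smoothing of $P_t$. For the Metropolis chain, the delay in (2) contributes the additional term $\sqrt d\,\eta$.

### 3.3 Optimality of the Rejection sampler

**Theorem 4.** *There is $c>0$ such that the following holds for large $d$. Suppose that, for every convex body with $\mathrm B(0,1)\subset\mathcal M\subset\mathrm B(0,d)$, a randomised algorithm with membership access outputs a point within total variation $1/4$ of $\bar{\mathbf B}_1$ started at $0$. Then on some such body it makes at least $cd^2/\log d$ queries in expectation.*

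## 4 Related work on approximations of reflected SDEs

Burdzy and Chen (2008) prove qualitative convergence of several discrete schemes on general domains. For the projection scheme on a convex body, Bubeck et al. (2018, Proposition 1) give a mean error $\tilde O((d^{3/2}t\sqrt\gamma/\delta)^{1/2})$; see also Lehec (2023). Theorem 2 replaces $d^{3/2}$ by $d$ and uses no projections. We borrow from Bubeck et al. the use of smoothing to obtain total variation bounds.

Closest to Theorem 1 is the work of Neal et al. (2012) on random walk Metropolis for product targets on a hypercube. At $\gamma\asymp d^{-2}$, they show that a single coordinate converges to a reflected diffusion slowed by the acceptance rate. Fathi et al. (2014) study the related dynamical bias for smooth targets. The slowdown itself is therefore known. We show that it makes the joint law singular all the way down to $\gamma\asymp d^{-3}$, that no convex body has a worse exponent, and that counting only accepted moves recovers the scale $d^{-2}$ on every convex body.

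The Rejection chain is a Gaussian version of the speedy walk of Kannan et al. (1997), and $Q$ is the backward step of Kook et al. (2024). Those works bound failed proposals from a warm start, with the aim of sampling at equilibrium. Our estimate from a point start adapts the gradient bound of Hamilton (1993) and its semigroup proof (Bakry et al., 2014). Altschuler and Chewi (2023) prove related discrete-time inequalities. Proposition 1 is a martingale embedding argument in the spirit of Eldan et al. (2020).

Vempala (2026) proves an $\Omega(d^2/\log^2d)$ lower bound for uniform sampling, whereas Theorem 4 concerns the process at time one. We use the same strengthened oracle, whose product structure goes back to Rademacher and Vempala (2008). The sum of the hidden constraint vectors also plays a role in Kerger (2026).

## 5 Conclusion

The two discretisations of Fishman et al. (2023b) differ only in whether a rejected proposal advances the clock. We have shown that this choice changes the cost from $d^3$ to the optimal $d^2$, up to logarithms.

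Our results concern the forward process with a constant step size, and do not by themselves bound the error of a trained generative model. We prove Theorem 3 only on average over time, and we do not claim that the dependence on the accuracy is sharp.

# Supplement

## A Overview

Appendix B collects the tools. Appendices C and D prove Propositions 1 and 2. Appendix E proves Theorems 2 and 3, Appendix F proves Theorem 1, and Appendix G proves Theorem 4.

## B Technical lemmas

We use the following published results.

- **(T1)** (Caffarelli, 2000.) For each $y$ there is a $1$-Lipschitz map $T_y$, the gradient of a convex function, which sends $\mathrm N(0,\gamma\,\mathrm{Id})$ to $Q(y,\cdot)$.
- **(T2)** (Bubeck et al., 2018, Lemma 4.) If $0\le f\le1$, then $P_sf$ is $(2\pi s)^{-1/2}$-Lipschitz on $\mathcal M$.
- **(T3)** (Bubeck et al., 2018, Lemma 5.) A Brownian motion from $y\in\mathcal M$ hits $\partial\mathcal M$ before time $\gamma$ with probability at most $2(1-a(y))$.

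The function $a_s$ is log-concave by Prékopa's theorem. It satisfies $\partial_sa_s=\frac12\Delta a_s$ and $|\nabla a_s|\le s^{-1/2}$. Differentiation gives
$$m(y)=y+\gamma\nabla\log a(y),\qquad\Sigma=\gamma\,\mathrm{Id}+\gamma^2\nabla^2\log a\preceq\gamma\,\mathrm{Id},\tag{3}$$
so $v\ge0$. For $U\sim Q(y,\cdot)$, log-concavity also gives
$$\log\mathbb Ee^{\langle\theta,U-m(y)\rangle}=\tfrac\gamma2|\theta|^2+\log\frac{a(y+\gamma\theta)}{a(y)}-\gamma\langle\theta,\nabla\log a(y)\rangle\le\tfrac\gamma2|\theta|^2.$$
By the Gibbs variational principle, every law $\nu$ therefore satisfies
$$|\operatorname{mean}(\nu)-m(y)|^2\le2\gamma\,\mathrm{KL}(\nu\,\|\,Q(y,\cdot)).\tag{4}$$
The same inequality for the unconditioned Gaussian, with $\nu=Q(y,\cdot)$, reads
$$|m(y)-y|^2\le2\gamma\log(1/a(y)).\tag{5}$$
Statements (3)–(5) hold for any convex set of positive measure.

**Lemma 1.** *For $y,z\in\mathcal M$ and $s>0$, we have $\langle m(y)-z,m(y)-y\rangle\le\gamma v(y)$ and $\Delta a_s(y)\le0$. Moreover, $1-a\le w$ and $av\le2w$ on $\mathcal M$.*

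*Proof.* The field $u\mapsto(u-z)\varphi_s(u-y)$ has non-negative outward flux through $\partial\mathcal M$. By the divergence theorem,
$$\int_{\mathcal M}\big(d-\langle u-z,u-y\rangle/s\big)\varphi_s(u-y)\,\mathrm du\ge0.$$
For $s=\gamma$, the integral equals $a(y)\big(v(y)-\langle m(y)-z,m(y)-y\rangle/\gamma\big)$. For $z=y$, it equals $-s\Delta a_s(y)$. This proves the first three claims. Taking both $s=\gamma$ and $z=y$, and using (5), we get
$$av=-\gamma\Delta a+a|m-y|^2/\gamma\le-\gamma\Delta a+2a\log(1/a)\le2w.\qquad\square$$

**Lemma 2.** *If $0\le f\le1$, $s>0$ and $h\ge0$, then $|P_{s+h}f-P_sf|\le\sqrt d\,h/s$.*

*Proof.* Reflect $\sigma\mathbf B$ and $\sigma'\mathbf B$ from the same point, with $\sigma^2=s/2+h$ and $\sigma'^2=s/2$. At time one, these have the laws of $\bar{\mathbf B}_{s/2+h}$ and $\bar{\mathbf B}_{s/2}$. By Itô's formula and (1), their mean squared distance is at most $d(\sigma-\sigma')^2\le dh^2/(2s)$. Now test against $P_{s/2}f$ and use (T2). $\square$

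## C Coupling with the reflected process

*Proof of Proposition 1.* Set $\hat X_{k+1}=T_{\hat X_k}(\mathbf B_{(k+1)\gamma}-\mathbf B_{k\gamma})$. It suffices to consider one step, started from $\hat X_0=y$ and $\bar{\mathbf B}_0=z$ with $y,z\in\mathcal M$.

Let $N_s=\mathbb E[T_y(\mathbf B_\gamma)\mid\mathbf B_s]$ for $0\le s\le\gamma$. This martingale runs from $m(y)$ to $\hat X_1$, and it stays in $\mathcal M$ by convexity. It satisfies $\mathrm dN_s=A_s\,\mathrm d\mathbf B_s$, where $A_s=(\varphi_{\gamma-s}*\nabla T_y)(\mathbf B_s)$. By (T1), $A_s$ is symmetric with eigenvalues in $[0,1]$.

Since $N_s\in\mathcal M$, inequality (1) shows that the reflection term in Itô's formula for $|N_s-\bar{\mathbf B}_s|^2$ is non-positive. Hence
$$\mathbb E|\hat X_1-\bar{\mathbf B}_\gamma|^2\le|m(y)-z|^2+\mathbb E\int_0^\gamma\operatorname{tr}\big[(\mathrm{Id}-A_s)^2\big]\,\mathrm ds.$$
We have $(\mathrm{Id}-A_s)^2\preceq\mathrm{Id}-A_s^2$. By the Itô isometry, the last term is thus at most $\gamma d-\operatorname{tr}\Sigma(y)=\gamma v(y)$. Finally, Lemma 1 gives
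$$|m(y)-z|^2-|y-z|^2=2\langle m(y)-z,m(y)-y\rangle-|m(y)-y|^2\le2\gamma v(y).\qquad\square$$

Stopping when the distance first reaches $r$ yields
$$\mathbb P\Big(\max_{k\le n}|\hat X_k-\bar{\mathbf B}_{k\gamma}|\ge r\Big)\le\frac{3\gamma}{r^2}\sum_{j<n}\mathbb E\,v(\hat X_j).\tag{6}$$

## D Control of the boundary terms

Translate so that $x=0$, and assume $\eta\le1/170$. Define positive smooth functions on $\mathbb R^d$ by
$$q_1(y)=\frac{\varphi_\gamma(y)}{a(0)a(y)},\qquad q_{k+1}=Qq_k.$$
By induction, $\hat X_k$ has density $aq_k$ on $\mathcal M$.

Markov's inequality gives $\int_{\mathrm B(0,\delta)}\varphi_\gamma\ge1-d\gamma/\delta^2\ge1/2$. Averaging $\varphi_s(u-y)$ over $\pm u$, we obtain for all $y\in\mathbb R^d$ and $s\ge\gamma$
$$a_s(y)\ge e^{-|y|^2/(2s)}\int_{\mathrm B(0,\delta)}\varphi_s\ge\tfrac12(\gamma/s)^{d/2}e^{-|y|^2/(2s)}.\tag{7}$$
In particular $a(0)\ge1/2$, and $q_k\le H:=4(2\pi\gamma)^{-d/2}$ for all $k$.

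### D.1 A gradient estimate

**Lemma 3.** *For $k\ge1$, we have $|\nabla q_k|^2/q_k\le\frac4{k\gamma}\,q_k\log(H/q_k)$.*

*Proof.* For $k=1$, the function $\ell=\log(H/q_1)$ is non-negative on $\mathbb R^d$ and satisfies $\nabla^2\ell\preceq\mathrm{Id}/\gamma$. Evaluating it at $y-\gamma\nabla\ell(y)$ gives $|\nabla\ell|^2\le2\ell/\gamma$, which suffices.

For $k\ge2$, we first show that $|\nabla Qg|\le Q|\nabla g|$ for smooth $g$. The law $Q(y,\cdot)$ is the limiting law of the reflected diffusion in $\mathcal M$ with drift $u\mapsto(y-u)/(2\gamma)$. Run the diffusions for $y$ and $y'$ from the same point with the same noise. By (1), their difference $D$ satisfies
$$\mathrm d|D|^2\le\gamma^{-1}|D|\,(|y-y'|-|D|)\,\mathrm ds,$$
so $|D|\le|y-y'|$ at all times. Thus $Q(y,\cdot)$ and $Q(y',\cdot)$ can be coupled at distance at most $|y-y'|$ almost surely. Letting $y'\to y$ proves the claim.

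For $g>0$, write $I(g)=|\nabla g|^2/g$. Then
$$I(Qg)\le Q\,I(g),\qquad I(Qg)\le\tfrac2\gamma\big[Q(g\log g)-Qg\log Qg\big].$$
The first inequality follows from the claim and Cauchy–Schwarz. The second is (4) for $\nu\propto g\,Q(y,\cdot)$, because $\gamma\nabla\log Qg(y)=\operatorname{mean}(\nu)-m(y)$. Hence, for $1\le i<k$,
$$I(q_k)\le Q^{k-i-1}I(q_{i+1})\le\tfrac2\gamma\big[Q^{k-i}(q_i\log q_i)-Q^{k-i-1}(q_{i+1}\log q_{i+1})\big].$$
Summing over $i$ and using $q_1\le H$ gives $(k-1)I(q_k)\le\frac2\gamma q_k\log(H/q_k)$. We conclude since $k-1\ge k/2$. $\square$

### D.2 A moment estimate

**Lemma 4.** *For $k\ge1$, we have $\int_{\mathcal M}q_k(y)\,e^{|y|^2/(8k\gamma)}\,\mathrm dy\le(8k)^d$.*

*Proof.* Let $h_\theta(y)=\theta^{-d/2}e^{|y|^2/(2\theta)}$. For $\theta>\gamma$ and $\alpha=\theta/(\theta-\gamma)$, completing the square gives
$$Qh_\theta(y)=h_{\theta-\gamma}(y)\,a_{\alpha\gamma}(\alpha y)/a(y).$$
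Using first $\mathcal M/\sqrt\alpha\subset\mathcal M$ and then log-concavity,
$$a_{\alpha\gamma}(\alpha y)\le a(\sqrt\alpha\,y)\le a(y)^{\sqrt\alpha}a(0)^{1-\sqrt\alpha}\le2^{\sqrt\alpha-1}a(y).$$
Apply this for $\theta=2k\gamma,(2k-1)\gamma,\dots,(k+1)\gamma$. Each time $\sqrt\alpha-1\le1/(2k)$, so $\mathbb E\,h_{2k\gamma}(\hat X_k)\le\sqrt2\,h_{k\gamma}(0)$. Equivalently,
$$\mathbb E\,e^{|\hat X_k|^2/(4k\gamma)}\le2^{(d+1)/2}.$$

By Lemma 1, $a\ge a_{4k\gamma}$ on $\mathcal M$. So (7) gives $1/a(y)\le2(4k)^{d/2}e^{|y|^2/(8k\gamma)}$ there. The integral in the statement equals $\mathbb E[e^{|\hat X_k|^2/(8k\gamma)}/a(\hat X_k)]$, and is therefore at most $2^{3/2}(8k)^{d/2}\le(8k)^d$. $\square$

### D.3 Proof of Proposition 2

Let $\xi\sim\mathrm N(0,\mathrm{Id})$. For $|y|\le\delta/2$, a rejection requires $\sqrt\gamma|\xi|\ge\delta/2$. Hence
$$w(y)=\mathbb E\big[(1+|\xi|^2-d)\mathbf 1_{y+\sqrt\gamma\xi\notin\mathcal M}\big]\le\frac{4\gamma}{\delta^2}\,\mathbb E|\xi|^4\le12\eta^2.\tag{8}$$
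This settles the case $k=0$.

Let $1\le k\le n$, $q=q_k$ and $Z=\int_{\mathcal M}q\in[1,\infty)$. We must bound $\int_{\mathcal M}qw$. Jensen's inequality and Lemma 4 give
$$\int_{\mathcal M}|y|^2q\le8k\gamma\,ZdL.$$
Since $\int_{\mathcal M}q\log(\varphi_{k\gamma}/q)\le1-Z\le0$, we also have
$$\int_{\mathcal M}q\log\frac Hq\le\int_{\mathcal M}q\log\frac H{\varphi_{k\gamma}}=Z\log(4k^{d/2})+\int_{\mathcal M}\frac{|y|^2q}{2k\gamma}\le5ZdL.$$
By Cauchy–Schwarz and Lemma 3,
$$J:=\int_{\mathcal M}|y|\,|\nabla q|\le\sqrt{160}\,ZdL\le13ZdL.$$

Let $\chi(y)=\min(1,2|y|/\delta)$. On $\partial\mathcal M$ we have $\langle y,\mathbf n\rangle\ge\delta$, so the divergence theorem for the field $yq$ gives $\delta\int_{\partial\mathcal M}q\le dZ+J$. Therefore
$$\Gamma:=\int_{\mathcal M}|\nabla(\chi q)|+\int_{\partial\mathcal M}\chi q\le\frac{(d+2)Z+3J}\delta\le\frac{42ZdL}\delta.$$

Integrating by parts and using $|\nabla a_s|\le s^{-1/2}$, we get $-\int_{\mathcal M}\chi q\,\Delta a_s\le\Gamma/\sqrt s$. In the interior of $\mathcal M$,
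$$w=-\tfrac12\int_0^\gamma\Delta a_s\,\mathrm ds-\gamma\Delta a_\gamma.$$
Hence $\int_{\mathcal M}\chi qw\le2\sqrt\gamma\,\Gamma\le84\eta Z$. By (8), $\int_{\mathcal M}(1-\chi)qw\le12\eta^2Z\le\eta Z$. Together these give
$$\int_{\mathcal M}qw\le85\eta Z.$$
Finally, $Z=1+\int_{\mathcal M}(1-a)q\le1+85\eta Z$. Thus $Z\le2$, which concludes the proof. $\square$

## E Convergence in total variation

*Proof of Theorems 2 and 3.* By Lemma 1 and Proposition 2, $\mathbb E[1/a(\hat X_k)]\le2$ and $\mathbb E\,v(\hat X_k)\le340\eta$. The first bound gives the query count in Theorem 2. The second, with (6), gives the pathwise estimate.

**One block.** We start with the Metropolis chain. Let $w_l=\mathbb E\,w(X_l)$ and fix a measurable $f$ with $0\le f\le1$. For integers $k\ge0$ and $h,r\ge1$, put $W=\sum_{l=k}^{k+h-1}w_l$. We claim that
$$\big|\mathbb E\,P_{r\gamma}f(X_{k+h})-\mathbb E\,P_{(r+h)\gamma}f(X_k)\big|\le\sqrt{6W/r}+\sqrt d\,W/r.\tag{9}$$

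Start the coupling of Proposition 1 afresh from $X_k$. Generate each $G_j$ from $\hat X_j$ and an independent uniform variable, and include these uniform variables in the initial $\sigma$-field. Then $\tau=\tau_h\le h$ in (2) is a stopping time, and $X_{k+h}=\hat X_\tau$. The indices $j<\tau$ correspond to the accepted moves in the block. By optional stopping and Lemma 1,
$$\mathbb E|\hat X_\tau-\bar{\mathbf B}_{\tau\gamma}|^2\le3\gamma\sum_{l=k}^{k+h-1}\mathbb E[(av)(X_l)]\le6\gamma W,$$
$$\mathbb E[h-\tau]=\sum_{l=k}^{k+h-1}\mathbb E[1-a(X_l)]\le W.$$
The strong Markov property gives $\mathbb E\,P_{(r+h)\gamma}f(X_k)=\mathbb E\,P_{(r+h-\tau)\gamma}f(\bar{\mathbf B}_{\tau\gamma})$. Replacing $(r+h-\tau)\gamma$ by $r\gamma$ costs at most $\sqrt d\,W/r$, by Lemma 2. Replacing $\bar{\mathbf B}_{\tau\gamma}$ by $\hat X_\tau$ then costs at most $\sqrt{6W/r}$, by (T2). This proves (9).

**The last step.** Both one-step kernels are within total variation $1-a(y)$ of $\mathrm N(y,\gamma\,\mathrm{Id})$. By (T3), they are within $3(1-a(y))\le3w(y)$ of $P_\gamma(y,\cdot)$.

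**Summing over blocks.** Fix $1\le N\le n$ and let $S_N=\sum_{l<N}w_l/(N-l)$. Set $r_0=N$ and $r_{i+1}=\lceil r_i/2\rceil$, stopping at $1$. This gives at most $2L$ blocks. Apply (9) with $k=N-r_i$, $r=r_{i+1}$ and $h=r_i-r_{i+1}$.

Within each block $N-l\le2r$, so the ratios $W/r$ sum to at most $2S_N$. Telescoping, applying Cauchy–Schwarz and adding the last step, we obtain
$$\mathrm{TV}(X_N,\bar{\mathbf B}_{N\gamma})\le\sqrt{24LS_N}+(2\sqrt d+3)S_N.$$
By (2) and Proposition 2,
$$\sum_{l<n}w_l\le\sum_{j<n}\mathbb E[(G_j+1)w(\hat X_j)]=\sum_{j<n}\mathbb E[(w/a)(\hat X_j)]\le170\eta n.$$
Hence $\frac1n\sum_{N\le n}S_N\le170L\eta$, and Theorem 3 follows from Jensen's inequality.

**The Rejection chain.** Repeat the argument with $w_l=\mathbb E[(w/a)(\hat X_l)]\le170\eta$ and $\tau=h$. The second term of (9) is now absent, and $S_n\le170L\eta$. Therefore
$$\mathrm{TV}(\hat X_n,\bar{\mathbf B}_{n\gamma})\le\sqrt{24LS_n}+3S_n\le CL\sqrt\eta.\qquad\square$$

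## F Lower bound on the hypercube

*Proof of Theorem 1(a).* We may argue along subsequences. If $\gamma$ stays bounded away from zero, then $n$ is bounded and $a(0)\to0$. So $\mathbb P(X_n=0)\to1$, whereas $\mathbb P(\bar{\mathbf B}_s=0)=0$.

We now assume $\gamma\to0$ and set $\rho=\min(1,d\sqrt\gamma)$. Since $\gamma d^3\to\infty$ and $n\asymp1/\gamma$,
$$d^{-1/2}+\gamma^{1/4}\sqrt L=o(\rho).\tag{10}$$
Below, $c,C>0$ depend only on $t$ and may change from line to line. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. On a box, the coordinates of $\hat X$ are independent one-dimensional Rejection chains.

**Step 1: visits to the boundary layer.** Let $(Y_j)$ be one coordinate of $\hat X$. In this step $Q$ denotes its kernel. Put
$$n'=\lfloor n/2\rfloor,\qquad u=(y+1)/\sqrt\gamma,\qquad\psi(y)=\varphi(u)/\Phi(u).$$
Fix a smooth $g$ with $g(y)=y+1$ for $y\le-3/4$ and $g(y)=0$ for $y\ge-1/2$. Uniformly in $b$ and $y\in[-1,b]$,
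$$Qg(y)-g(y)=\tfrac\gamma2g''(y)+\sqrt\gamma\,\psi(y)+O(\gamma^{3/2}).$$
Indeed, up to errors exponentially small in $1/\gamma$, this is the formula for the mean of a truncated Gaussian when $y\le-7/8$, and Taylor's formula when $-7/8\le y\le0$. For $y\ge0$, all terms are exponentially small. Summing over steps gives
$$\sqrt\gamma\,\mathbb E_y\sum_{j<n'}\psi(Y_j)=\mathbb E_y\Big[g(Y_{n'})-g(y)-\frac\gamma2\sum_{j<n'}g''(Y_j)\Big]+O(\sqrt\gamma).\tag{11}$$

The right side of (11) is at most $C$ for every $y$. For $y=0$, apply the pathwise estimate of Theorem 2 in dimension one, and then Itô's formula. They show that the right side is within $o(1)$ of the expected amount of reflection at $-1$ up to time $t/2$. That amount is at least $1$ whenever the driving Brownian motion has reached $-2$. So for $y=0$ the right side is at least $c$.

Let $\Lambda=[-1,-1+\sqrt\gamma]$ and $V=\#\{1\le j\le n':Y_j\in\Lambda\}$. We have $\psi\ge\varphi(1)$ on $\Lambda$, and
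$$Q(y,\Lambda)\ge\Phi(u)-\Phi(u-1)\ge e^{-1/2}\varphi(u)\ge\psi(y)/4.$$
Thus (11) gives $\mathbb E_0V\ge c\gamma^{-1/2}$ and $\sup_y\mathbb E_yV\le C\gamma^{-1/2}$. The Markov property then gives $\mathbb E_0V^2\le C/\gamma$.

Let $\ell_j$ be the number of coordinates of $\hat X_j$ in $\Lambda$. The sum $R=\sum_{j=1}^{n'}\ell_j$ is a sum of $d$ independent copies of $V$. By Chebyshev's inequality, $R\ge cd\gamma^{-1/2}$ with probability tending to one.

**Step 2: the delay.** Since $a(\hat X_j)\le\Phi(1)^{\ell_j}$,
$$\mathbb P(G_j\ge\ell_j\mid\hat X)\ge c_0:=\inf_{\ell\ge1}\big(1-\Phi(1)^\ell\big)^\ell>0.$$
Given $\hat X$, the sum $\sum_{j=1}^{n'}\ell_j\mathbf 1_{G_j\ge\ell_j}$ has mean at least $c_0R$ and variance at most $\sum_j\ell_j^2\le dR$. On the event of Step 1 we have $d/R\le C\sqrt\gamma\to0$. So $\sum_{j=1}^{n'}G_j\ge cd\gamma^{-1/2}$ with probability tending to one.

By (2), either $\tau_n\le n'$ or $\tau_n\le n-\sum_{j=1}^{n'}G_j$. Consequently
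$$\mathbb P(\gamma\tau_n\le n\gamma-c\rho)\to1.\tag{12}$$

**Step 3: detecting the delay.** Let $F(y)=d^{-1}\sum_i\cos(\pi y_i)$ and $\lambda=\pi^2/2$. The derivative of $\cos(\pi\,\cdot)$ vanishes at $-1$ and at $b$. So $e^{\lambda r}F(\bar{\mathbf B}_r)$ is an average of $d$ independent martingales, each bounded on bounded time intervals. By Doob's inequality,
$$\sup_{r\le n\gamma}|F(\bar{\mathbf B}_r)-e^{-\lambda r}|=O_{\mathbb P}(d^{-1/2}).$$

On a box, $v$ is the sum of its one-dimensional counterparts. Proposition 2 in dimension one therefore gives $\mathbb E\,v(\hat X_j)\le340\,dL\sqrt\gamma$. The function $F$ is $(\pi/\sqrt d)$-Lipschitz, so (6) and (10) yield
$$\max_{j\le n}|F(\hat X_j)-e^{-\lambda j\gamma}|=O_{\mathbb P}\big(d^{-1/2}+\gamma^{1/4}\sqrt L\big)=o_{\mathbb P}(\rho).$$
Since $X_n=\hat X_{\tau_n}$, it follows from (12) that $F(X_n)\ge e^{-\lambda n\gamma}+c\rho$ with probability tending to one. On the other hand, $F(\bar{\mathbf B}_s)$ has mean $e^{-\lambda s}$ and variance at most $1/d$. Thus $F(\bar{\mathbf B}_s)\le e^{-\lambda n\gamma}+o_{\mathbb P}(\rho)$, which proves (a). $\square$

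*Proof of Theorem 1(b).* Along a subsequence where $\sqrt d\,(n\gamma-s)$ is bounded above, use (a). Along one where it tends to infinity, start from $x'=(d/2,\dots,d/2)$. With probability $1-O(de^{-cd^2})$, a free Brownian motion from $x'$ stays in $\mathcal M$ up to time $n\gamma$. So the laws of $X_n$ and $\bar{\mathbf B}_s$ are within $o(1)$ of $\mathrm N(x',n\gamma\,\mathrm{Id})$ and $\mathrm N(x',s\,\mathrm{Id})$. Under these two laws, $|y-x'|^2/d$ has means $n\gamma$ and $s$ and fluctuations $O(d^{-1/2})$, so it separates them. $\square$

## G Lower bound for arbitrary algorithms

*Proof of Theorem 4.* Define $\beta>0$ by $\mathbb E\min(2,\xi)=-4\beta$, where $\xi\sim\mathrm N(0,1)$. Let $\kappa=(\beta/90)^2$ and $k=\lfloor\kappa d\rfloor$. Let $A$ be the matrix with independent rows $g_1,\dots,g_k\sim\mathrm N(0,\mathrm{Id}/d)$, and set
$$\mathcal P=\{y:\langle g_i,y\rangle\le2\text{ for all }i\},\qquad\mathcal M=\mathcal P\cap\mathrm B(0,d),\qquad S=\sum_ig_i.$$
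With probability $1-o(1)$, all singular values of $A$ lie within $\sqrt\kappa+o(1)$ of $1$ (Davidson and Szarek, 2001, Theorem II.13). On this event, $E=AA^\top-\mathrm{Id}$ has operator norm at most $3\sqrt\kappa\le1/2$, and $\mathrm B(0,1)\subset\mathcal M$.

**The process correlates with $S$.** Let $Y$ be the RBM in $\mathcal P$ from $0$. Then $Y_1=\mathbf B_1-A^\top\ell$ for some $\ell\in[0,\infty)^k$. Let $\Pi$ be the projection onto the span of the $g_i$.

By Itô's formula and (1), both $|Y_s|^2-d\cdot s$ and $|\Pi Y_s|^2-ks$ are supermartingales. So with probability at least $1-1/d$, the process $Y$ stays in $\mathrm B(0,d)$ up to time one, in which case $Y_1=\bar{\mathbf B}_1$. We also get
$$\mathbb E|Y_1|^2\le d,\qquad\mathbb E|A^\top\ell|^2=\mathbb E|\Pi\mathbf B_1-\Pi Y_1|^2\le4k.$$
By Markov's inequality, $|Y_1|\le10\sqrt d$ and $|\ell|\le30\sqrt k$ with probability at least $0.98-o(1)$. In that case $\|E\ell\|_1\le90\sqrt\kappa\,k=\beta k$.

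The vector $AY_1=A\mathbf B_1-\ell-E\ell$ has all entries at most $2$, and $\ell\ge0$. Hence
$$\langle S,Y_1\rangle\le\sum_i\min(2,\langle g_i,\mathbf B_1\rangle)+\|E\ell\|_1.$$
Given $\mathbf B_1$, the variables $\langle g_i,\mathbf B_1\rangle$ are independent centred Gaussians with variance $|\mathbf B_1|^2/d$, which tends to $1$ in probability. So the sum is at most $-3\beta k$ with probability $1-o(1)$. Altogether, with probability at least $0.97$, the body is admissible and $y=\bar{\mathbf B}_1$ satisfies
$$|y|\le10\sqrt d,\qquad\langle S,y\rangle\le-2\beta k.\tag{13}$$

**Few queries reveal little about $S$.** Suppose the algorithm makes at most $N_0$ queries in expectation on every admissible body. Stop it after $N=\lceil100N_0\rceil$ queries on every input. Its output $y$ then satisfies (13) with probability at least $0.97-0.25-0.01\ge0.7$. Fix its internal randomness so that this remains true.

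Strengthen the oracle so that it reports the first violated inequality of $\mathcal P$, or that there is none. The transcript $\mathcal T$ takes at most $(k+1)^N$ values and determines $y$. Each value corresponds to an event $\{g_1\in C_1,\dots,g_k\in C_k\}$ with convex sets $C_i$. Given $\mathcal T$, the rows are therefore independent. By (3) and (5), their conditional covariances are at most $\mathrm{Id}/d$, and their conditional means $\mu_i$ satisfy
$$|\mu_i|^2\le\frac2d\log\frac1{\mathbb P(g_i\in C_i)}.$$
For $i\ne j$, conditional independence gives $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle g_i,g_j\rangle=0$. Hence $\mu=\sum_i\mu_i$ satisfies
$$\mathbb E|\mu|^2=\sum_i\mathbb E|\mu_i|^2\le\frac2d\,\mathrm H(\mathcal T)\le\frac{2N\log(k+1)}d,\tag{14}$$
where $\mathrm H$ is the Shannon entropy.

Given a transcript with $|y|\le10\sqrt d$, the variable $\langle S,y\rangle$ has mean $\langle\mu,y\rangle$ and variance at most $100k$. By (13) and Chebyshev's inequality, with probability at least $0.6$ we have both $|y|\le10\sqrt d$ and $\langle\mu,y\rangle\le-\beta k$. Thus
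$$\mathbb E|\mu|^2\ge0.6\,\frac{\beta^2k^2}{100\,d}.$$
Comparing with (14) gives $N\ge0.003\,\beta^2k^2/\log(k+1)$, which concludes the proof. $\square$
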